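# The last iterate of proximal boosting: sharp rates for non-differentiable losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal boosting fits weak learners to the direction of the proximal point method instead of a subgradient. For convex Lipschitz losses, the available guarantee is $O(1/\sqrt T)$ and concerns the best iterate of a corrected algorithm, whereas the exact proximal point method converges in $O(1/T)$. This paper shows that the model returned by the uncorrected algorithm converges in $O(T^{-2/3})$. Least absolute deviations examples prove that $2/3$ is the best exponent valid for all edges. A shrinkage coefficient $\nu$ turns this exponent into $2/(2+\nu)$, and the best choice of $\nu$ gives $\Theta(\log T/T)$. When the weak learners achieve an edge $\zeta$ without being exact least squares fits, the worst-case rate is exactly $T^{-(1+\zeta)/2}$.

## 1 Introduction

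Gradient boosting (Friedman, 2001) builds an additive model by repeatedly fitting a weak learner to the negative gradient of the empirical risk. Its analysis usually rests on an *edge* $\zeta$: each fit explains at least a fraction $\zeta^2$ of the squared norm of its target. For non-differentiable losses, an edge is not enough. Grubb and Bagnell (2011) showed that fitting subgradients may fail, and restored a rate $O(1/\sqrt T)$ by carrying the fitting error over to the next iteration.

Fouillen, Boyer and Sangnier (2018) proposed to fit the proximal direction instead. They prove that this *proximal boosting* converges linearly for smooth and strongly convex risks. For Lipschitz risks, they add the correction of Grubb and Bagnell and obtain $O(1/\sqrt T)$ for the best iterate. Since the proximal point method converges in $O(1/T)$ (Güler, 1991), their Remark 4.1 considers whether boosting could do the same. It argues informally that the fitting error brings the rate back to $1/\sqrt T$.

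The present work determines what this error costs. Under the same boundedness assumption, and without any correction, the best iterate keeps the rate $1/T$. The last iterate, which is the output of the algorithm, does not. It is slower by a power of $T$ for every edge $\zeta<1$, however large the proximal step.

The closest earlier results concern smooth objectives. For greedy orthogonal projections, which correspond to least squares boosting, Tsipory et al. (2025) bound an average squared residual at the last iterate by $O(T^{-1/3})$. This is a quadratic counterpart of Lemma 6 below with $\nu=1$. For matching pursuit, Klusowski and Siegel (2023) found the sharp exponent of the approximation error and showed that shrinkage improves it. For gradient descent with relative errors, Vernimmen and Glineur (2025) bound the smallest gradient met during the run, while we need the last one. Finally, Barré et al. (2020) analyze proximal methods with relative errors whose updates use additional dual information.

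Three ideas are borrowed. Bounding inner products by the greedy correlation goes back to DeVore and Temlyakov (1996), and to Temlyakov (2014) for convex objectives. Prescribing a trajectory with a fresh coordinate at each step, and reading the dictionary off it, comes from Livshitz and Temlyakov (2003). Potentials anchored at the last iterate appear in Lee et al. (2021).

Section 2 introduces the problem and Section 3 the algorithms. Section 4 states the upper and lower bounds, which are proved in Appendices A and B respectively.

## 2 Problem and notation

Let $(X_i,Y_i)_{1\le i\le n}$ be a sample, $\ell$ a loss and $\mathcal F$ a class of weak learners containing the constants. We write $f(X_1^n)=(f(X_1),\dots,f(X_n))$ and

$$D(z)=\frac1n\sum_{i=1}^n\ell(Y_i,z_i),\qquad C(f)=D(f(X_1^n)).$$

The goal is to minimize $C$ over $\operatorname{span}\mathcal F$. With $\|\cdot\|$ the Euclidean norm and $f_0,\dots,f_T$ the boosting iterates, the assumptions are as follows.

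- **(A)** For every $r\in\mathbb R^n$, some $h\in\mathcal F$ satisfies $\|h(X_1^n)-r\|^2\le(1-\zeta^2)\|r\|^2$, where $\zeta\in(0,1]$.
- **(L)** $D$ is convex and $G$-Lipschitz continuous.
- **(B)** $C$ has a minimizer $f^\star\in\operatorname{span}\mathcal F$, and the vectors $f^\star(X_1^n)$ and $f_t(X_1^n)$, $t\le T$, have norm at most $R$.
- **(S)** $\mathcal F$ is closed under multiplication by non-negative scalars.

The first three are those of Theorem 3 in Fouillen et al. (2018). The last one holds for regression trees and for linear base learners. Under (A), the weak learners span $\mathbb R^n$, so $f^\star(X_1^n)$ minimizes $D$.

## 3 Algorithms

### 3.1 The proximal point method

For a convex $F:\mathbb R^n\to\mathbb R$ and $\lambda>0$, the Moreau envelope is

$$\Phi(x)=\min_y\Big\{F(y)+\frac{\|y-x\|^2}{2\lambda}\Big\},$$

and the minimizing point is denoted $\operatorname{prox}_{\lambda F}(x)$. The function $\Phi$ is convex and has the same minimum and minimizers as $F$. Its gradient $(x-\operatorname{prox}_{\lambda F}(x))/\lambda$ is $1/\lambda$-Lipschitz continuous (Moreau, 1965). The proximal point method is therefore gradient descent on $\Phi$.

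A rate for $\Phi$ does not transfer to $F$. For least absolute deviations, $\Phi$ is a Huber risk. If all residuals equal a small $\varepsilon$, then $\Phi$ is of order $\varepsilon^2$ while $F=\varepsilon$. Thus a rate $1/T$ for $\Phi$ only yields $1/\sqrt T$ for $F$.

### 3.2 Proximal boosting

We fix the proximal step $\lambda>0$ and allow a shrinkage coefficient $\nu\in(0,1]$.

> **Algorithm 1** (Proximal boosting). Let $f_0$ minimize $C$ over the constants. For $t=0,\dots,T-1$:
> 1. $r\gets\big(\operatorname{prox}_{\lambda D}(f_t(X_1^n))-f_t(X_1^n)\big)/\lambda$;
> 2. $h_{t+1}\in\arg\min_{h\in\mathcal F}\|h(X_1^n)-r\|$;
> 3. $f_{t+1}\gets f_t+\nu\lambda h_{t+1}$.
>
> Return $f_T$.

The second procedure replaces the least squares fit by any operator $P$ such that

**(E)** $\quad\|g-P(g)\|^2\le(1-\zeta^2)\|g\|^2$ for all $g\in\mathbb R^n$.

> **Algorithm 2** (Approximated proximal point method). From $x_0$, for $t=0,\dots,T-1$, set $g_t\gets(x_t-\operatorname{prox}_{\lambda F}(x_t))/\lambda$ and $x_{t+1}\gets x_t-\lambda P(g_t)$. Return $x_T$.

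With $\nu=1$, these are Algorithms 2 and 6 of Fouillen et al. (2018), run with a constant step.

## 4 Convergence results

The natural time scale of Algorithm 1 is $\tau=\nu\zeta^2T$.

**Theorem 1.** *Assume (A), (L), (B), (S) and $\tau\ge2$. Then Algorithm 1 satisfies*

$$\min_{1\le t\le T}C(f_t)-C(f^\star)\le\frac{16R^2}{\lambda\tau}+\frac{9GR}{\tau},\qquad C(f_T)-C(f^\star)\le\frac{8R^2}{\lambda\tau}+\frac{25\,GR}{\tau^{2/(2+\nu)}}.$$

*Proof.* See Appendix A.2. ∎

Without shrinkage, the last iterate thus converges in $O((\zeta^2T)^{-2/3})$. The main result shows that this exponent comes from the algorithm and not from the analysis.

**Theorem 2.** *Let $\zeta\in(0,1)$, $\nu\in(0,1]$ and $G,R,\lambda>0$. Let $T$ be such that*

$$\tau\ge\max\Big\{\frac{20}{\nu^2(1-\zeta)^5},\ \frac{R^2}{\lambda^2G^2}\Big\}.$$

*There exist a sample and a class $\mathcal F$ such that, for the loss $\ell(y,y')=G\sqrt n\,|y-y'|$, Assumptions (A), (L), (B), (S) hold and Algorithm 1 satisfies*

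$$\min_{0\le t\le T}C(f_t)-C(f^\star)\ge\frac{R^2}{121\lambda\tau},\qquad C(f_T)-C(f^\star)\ge\frac{\sqrt{1-\zeta}}{400}\cdot\frac{GR}{\tau^{2/(2+\nu(1-\zeta)^4)}}.$$

*The class consists of the constants and the multiples of a single covariate, and every minimizer computed by the algorithm is unique.*

*Proof.* See Appendices B.1 and B.2. ∎

The example uses least absolute deviations with the usual componentwise linear learners (Bühlmann and Hothorn, 2007), and it does not rely on tie-breaking. For every $\zeta<1$, it rules out the rate $1/T$. Letting $\zeta$ be small shows that no exponent above $2/(2+\nu)$ holds for all edges, whatever the dependence of the constants on $\zeta$. Moreover, the second bound does not involve $\lambda$, so enlarging the step with the horizon does not help.

Let $\mathcal E_T(\nu)$ be the supremum of $C(f_T)-C(f^\star)$ over all problems satisfying the four assumptions, for given $\zeta,G,R,\lambda$.

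**Corollary 3.**

1. *Under the conditions of Theorem 2, if $\zeta\le1/2$ and $\nu\zeta\log\tau\le1$, then, up to universal constants,*
$$\mathcal E_T(\nu)\asymp\frac{R^2}{\lambda\tau}+\frac{GR}{\tau^{2/(2+\nu)}}.$$
2. *For fixed $\zeta\in(0,1)$ and $G,R,\lambda$, we have $\inf_{\nu\in(0,1]}\mathcal E_T(\nu)=\Theta(\log T/T)$. This order is achieved by $\nu=1/\log T$.*

*Proof.* The exponents in Theorems 1 and 2 differ by at most $2\nu\zeta$, which gives the first claim.

For the second, $\nu=1/\log T$ gives $\tau^{-2/(2+\nu)}\le\sqrt e/\tau$, hence the upper bound. If $\nu\ge T^{-1/4}$ and $T$ is large, Theorem 2 applies. Its bound is proportional to $\tau^{a-1}\ge a\log(\tau)/\tau$ with $a\ge\nu(1-\zeta)^4/3$, which is $\Omega(\log T/T)$.

If $\nu<T^{-1/4}$, take three distinct inputs, $Y=(R,-R,0)/\sqrt2$, all functions as weak learners, and $D(z)=w\|Y-z\|_1$ with $w=\min\{G/2,R/(4\nu\lambda T)\}$. Each prediction moves from $0$ towards its label by at most $R/4$ in total. Hence $C(f_T)\ge wR/2=\Omega(T^{-3/4})$. ∎

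Theorem 1 uses the optimality of the least squares fit. If only (E) is retained, the exponent can be identified for every edge.

**Theorem 4.** *Let $T\ge2$. Let $F$ be convex and $G$-Lipschitz continuous, with a minimizer $x^\star$. Assume (E), $\|x^\star\|\le R$ and $\|x_t\|\le R$ for $t\le T$. Then Algorithm 2 satisfies*

$$F(x_T)-F(x^\star)\le\frac{8R^2}{\lambda\zeta^2T}+\frac{16\,GR}{\zeta\,T^{(1+\zeta)/2}}.$$

*Conversely, for each $\zeta\in(0,1)$ there is $c_\zeta>0$ with the following property. Whenever $T^{(1+\zeta)/2}\ge R/(\lambda G)$, some weighted $\ell_1$ norm $F$, operator $P$ and point $x_0$ satisfy these assumptions and*

$$F(x_T)-F(x^\star)\ge c_\zeta\,\frac{GR}{T^{(1+\zeta)/2}}.$$

*Proof.* See Appendices A.3 and B.3. ∎

**Remark 4.1.** The exponent in Theorem 4 interpolates linearly between those of the subgradient method and of the proximal point method. The informal prediction $1/\sqrt T$ of Fouillen et al. is therefore accurate for the last iterate with an arbitrary operator of vanishing edge. For $\zeta<1/3$, exact least squares fits are polynomially faster in the worst case, so no analysis based on (E) alone can prove Theorem 1.

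## 5 Conclusion

For non-differentiable losses, proximal boosting with bounded iterates beats the rate $1/\sqrt T$ without any correction. The fitting error leaves the best iterate at the rate $1/T$, but slows the returned model to $T^{-2/3}$. Shrinkage removes this loss up to a logarithmic factor, and no further.

Some questions remain. For exact fits, $\nu=1$ and a fixed edge, the exponent is only located between $\max\{2/3,(1+\zeta)/2\}$ and $2/(2+(1-\zeta)^4)$. As usual for dimension-free lower bounds, the examples depend on $T$. They do not cover regression trees, varying proximal steps or line search.

## A Analysis of the last iterate

### A.1 Setting

Both algorithms read $x_{t+1}=x_t-\nu\lambda p_t$, where $p_t$ approximates $g_t=\nabla\Phi(x_t)$. For Algorithm 2, $\nu=1$ and $p_t=P(g_t)$. For Algorithm 1, $F=D$, $x_t=f_t(X_1^n)$, and $p_t$ is a nearest point to $g_t$ in the cone $\{-h(X_1^n):h\in\mathcal F\}$.

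In the latter case, let $m_t=\|p_t\|$ and $\rho=1-\nu/2\ge1/2$. Optimality of $p_t$ along its own ray, Assumption (A), and comparison with the ray of $p_u$ give respectively

$$\langle g_t,p_t\rangle=m_t^2,\qquad m_t\ge\zeta\|g_t\|,\qquad\langle g_t,p_u\rangle\le m_tm_u.\tag{1}$$

Smoothness of $\Phi$ then yields

$$\Phi(x_{t+1})\le\Phi(x_t)-\lambda\nu\rho\,m_t^2.\tag{2}$$

Let $\delta_t=\Phi(x_t)-F(x^\star)$.

**Lemma 5.** *For both algorithms and $1\le t\le T$,*

$$\delta_t\le\frac{8R^2}{\lambda\nu\zeta^2t},\qquad F(x_t)-F(x^\star)\le\delta_t+G\lambda\|g_t\|.$$

*Proof.* We have $\delta_{t+1}\le\delta_t-\lambda\nu\zeta^2\|g_t\|^2/2$. For Algorithm 1, this follows from (1) and (2). For Algorithm 2, smoothness gives a decrease of at least $\frac\lambda2(\|g_t\|^2-\|g_t-p_t\|^2)$, and (E) applies. By convexity, $\delta_t\le2R\|g_t\|$. Hence $1/\delta_t$ increases by at least $\lambda\nu\zeta^2/(8R^2)$ at each step, as long as $\delta_t>0$.

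For the second claim, $y=\operatorname{prox}_{\lambda F}(x_t)$ satisfies $F(y)\le\Phi(x_t)$ and $\|x_t-y\|=\lambda\|g_t\|$. ∎

It remains to control $\|g_T\|$.

### A.2 Least squares fit

**Lemma 6.** *Let $\alpha=\nu/(2+\nu)$. For Algorithm 1 and every $t<T$,*

$$\|g_T\|\le(1+\sqrt3)\,\frac{m_t}{\zeta}\,\big(1+\nu\zeta^2(T-1-t)\big)^\alpha.$$

*Proof.* Put $k_0=1/(\nu\zeta^2)\ge1$ and $s_u=k_0+T-1-u$. It suffices to treat an index $t$ minimizing $m_ts_t^\alpha$. The inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5), followed by (1) and (2), gives

$$\frac\lambda2\|g_T-g_t\|^2\le\Phi(x_T)-\Phi(x_t)-\langle g_t,x_T-x_t\rangle\le\lambda\nu\sum_{u=t}^{T-1}(m_tm_u-\rho m_u^2).\tag{3}$$

For $u\ge t$, minimality gives $m_u\ge m_t(s_t/s_u)^\alpha\ge m_t$. Since $\rho\ge1/2$, the map $z\mapsto m_tz-\rho z^2$ is non-increasing on $[m_t,\infty)$. The term of index $u$ in (3) is therefore at most $m_t^2\varphi(s_u)$, where

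$$\varphi(s)=(s_t/s)^\alpha-\rho(s_t/s)^{2\alpha}$$

is non-decreasing on $(0,s_t]$. Let $\Lambda=(s_t/k_0)^\alpha\ge1$. The choice of $\alpha$ ensures $\rho/(1-2\alpha)=1/(1-\alpha)\le3/2$, so

$$\sum_{u=t}^{T-1}\varphi(s_u)\le\varphi(s_t)+\int_{k_0}^{s_t}\varphi=1-\rho+\frac{k_0(\Lambda^2-\Lambda)}{1-\alpha}\le\frac32k_0\Lambda^2.$$

Thus $\|g_T-g_t\|\le\sqrt3\,m_t\Lambda/\zeta$, while $\|g_t\|\le m_t/\zeta$. ∎

*Proof of Theorem 1.* Sum (2) over $\lceil T/2\rceil\le t<T$. By Lemma 5 and $\lceil T/2\rceil\lfloor T/2\rfloor\ge2T^2/9$, some $t$ in this range satisfies

$$\|g_t\|\le\frac{m_t}\zeta\le\frac{9R}{\lambda\tau}.$$

Lemma 5 at this index gives the first bound. Since $1+\nu\zeta^2(T-1-t)\le1+\tau/2\le\tau$, Lemma 6 gives $\lambda\|g_T\|\le25R\tau^{\alpha-1}$. Lemma 5 at index $T$ concludes. ∎

### A.3 Arbitrary fit

**Lemma 7.** *For Algorithm 2 and $1\le K\le T$, we have $\lambda\|g_T\|^2\le8(K+1)^{-\zeta}\delta_{T-K}$.*

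*Proof.* Replacing $F$ by $\lambda F$, assume $\lambda=1$. We count time backwards. Let $\bar g_k=g_{T-k}$ and $y_k=x_{T-k}-\bar g_k$, so that $\bar g_k\in\partial F(y_k)$. For $k\ge1$, let $\varepsilon_k=\bar g_k-P(\bar g_k)$. Then $y_{k+1}-y_k=\bar g_k-\varepsilon_{k+1}$. Define

$$E_k=2\big(F(y_k)-F(y_0)\big)-\frac{\|y_k-y_0\|^2}k,\qquad z_k=\bar g_k-\frac{y_k-y_0}k.$$

The subgradient inequality at $y_0$ gives $E_1\ge\|\bar g_0\|^2-\|\varepsilon_1\|^2$. The one at $y_k$, applied to $y_0$ and to $y_{k+1}$, gives

$$E_k\le k\big(\|\bar g_k\|^2-\|z_k\|^2\big),$$

$$E_{k+1}-E_k\ge\|\bar g_k\|^2-\|\varepsilon_{k+1}\|^2+\frac k{k+1}\|z_k-\varepsilon_{k+1}\|^2.$$

Combining the two and minimizing over $z_k$, we get for any $\gamma\ge0$

$$E_{k+1}+\frac{1+\gamma}{1+(k+1)\gamma}\|\varepsilon_{k+1}\|^2\ge(1+\gamma)E_k+(1-k\gamma)\|\bar g_k\|^2.\tag{4}$$

Choose the decreasing sequence $\gamma_k=\zeta/(k+2/\zeta)$. Since $\zeta-k\gamma_k=2\gamma_k/\zeta$, we have $\zeta^2-k^2\gamma_k^2\ge2\gamma_k$. Together with $\gamma_k\le\zeta^2/2$, this yields

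$$1-k^2\gamma_k^2\ge(1-\zeta^2)(1+\gamma_k)^2.\tag{5}$$

Let $U_k=E_k+\frac{1+\gamma_k}{1+k\gamma_k}\|\varepsilon_k\|^2$. By (4) with $\gamma=\gamma_{k+1}$, (5) and (E), we obtain $U_{k+1}\ge(1+\gamma_{k+1})U_k$. Moreover, $U_1\ge\|g_T\|^2$ and

$$U_K\le2\big(F(y_K)-F(x^\star)\big)+\|\bar g_K\|^2=2\delta_{T-K}.$$

Finally, $1+\zeta z\ge(1+z)^\zeta$ for $z\ge0$ gives

$$\prod_{k=2}^K(1+\gamma_k)\ge\Big(\frac{K+1+2/\zeta}{2+2/\zeta}\Big)^\zeta\ge\Big(\frac\zeta4\Big)^\zeta(K+1)^\zeta\ge\frac{(K+1)^\zeta}4.\qquad∎$$

With $K=\lfloor T/2\rfloor$, Lemmas 5 and 7 give $\lambda\|g_T\|\le16R\zeta^{-1}T^{-(1+\zeta)/2}$. The upper bound of Theorem 4 follows from Lemma 5.

## B Worst-case examples

Both examples are first built for $\lambda=1$ and $F(x)=\sum_cw_c|x_c|$. The proximal direction is then obtained by truncating each $x_c$ to $[-w_c,w_c]$. We call $w_c$ the *slope* of coordinate $c$, and say that the coordinate is *saturated* when $x_c\ge w_c$.

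### B.1 A trajectory with growing pseudo-residuals

We work under the conditions of Theorem 2. The trajectory uses three kinds of coordinates.

- *Reservoirs* are saturated one after the other, which makes the pseudo-residuals grow.
- A *marker* is created at each step and erased at the next, which singles out the intended weak learner.
- *Deposits* are created during the last steps. They will be spread over a quarter of the sample and produce the final loss.

**Parameters.** Let $\xi=1-\zeta$ and $s=1/(1+\xi)\in(1/2,1)$. Pick $\theta$ in the non-degenerate interval $[\nu s\xi^4,\nu\xi^3/2]$ such that $\kappa=\zeta\theta$ is rational. Set

$$Q=1+\kappa,\qquad b=\frac1{1+s\kappa},\qquad q=Qb,\qquad\omega=q(1+s\zeta),$$

$$\beta=\theta+\kappa,\qquad W=\frac s{\nu\zeta^2},\qquad N=\Big\lceil\frac{9W}{\nu\theta\xi}\Big\rceil,\qquad H=\frac T{\sqrt W}.$$

The identities $q-1=b(1-s)\kappa$ and $Q-q=\theta(\omega-q)$ give

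$$1<q<Q<\omega\le1+\zeta,\qquad q-1\ge\frac{\xi\kappa}3,\qquad\omega-q\ge\frac\zeta2,\qquad\omega-Q\ge\frac\zeta4.\tag{6}$$

We also have

$$2\beta\le\nu\xi^2,\qquad\frac1{2\zeta}\le W\le N\le\frac{10}{\nu^3\zeta^2\xi^5}\le\frac T2,\qquad N(\omega-1)\ge2.\tag{7}$$

**Epochs.** Let $J\ge1$ be the largest integer with $N\omega^J\le T$, and let $M_j=N\omega^{J-j}$. Note that

$$Q^J\le T/N,\qquad 2T/N\le T\le H^2.\tag{8}$$

Put $N_0=T$, $N_j=\lfloor M_j\rfloor$ for $1\le j\le J$, and $N_{J+1}=0$. Time $t<T$ belongs to epoch $j=j(t)$ when $N_{j+1}<T-t\le N_j$, and we set $j(T)=J$. By (7), every epoch has length $L_j=N_j-N_{j+1}\ge1$.

For $1\le z<\omega$, summation by parts gives $\sum_{j\ge i}L_jz^{j-i}=N_i+(z-1)\sum_{j>i}N_jz^{j-i-1}$. Summing the geometric series, we get

$$\sum_{j\ge0}L_jz^j\le T\,\frac{\omega-1}{\omega-z},\qquad\sum_{j\ge i}L_jz^{j-i}\le\frac{M_i(\omega-1)-N(z-1)}{\omega-z}\quad(1\le i\le J).\tag{9}$$

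**Coordinates.** We use an orthonormal basis made of:

- reservoirs $e',e''$, each of slope $w_0/\sqrt2$ with $w_0^2=W$;
- reservoirs $e_1,\dots,e_J$, with slopes given by $w_i^2=W\kappa Q^{i-1}$, so that $\sum_{i=0}^jw_i^2=WQ^j$;
- markers $u_0,\dots,u_T$, of any slopes at least $\epsilon_t$, where $\epsilon_t^2=\beta Q^{j(t)}$;
- deposits $v_t$, one for each of the $N$ steps of epoch $J$, of any slopes at least $\eta$, where $\eta^2=\xi WQ^J/(4N)\le\nu\theta Q^J$.

Write $e_0=(e'+e'')/\sqrt2$ and $e_*=(e'-e'')/\sqrt2$.

**Steps.** Let $c_{0j}=b^j$ and $c_{ij}=(1-b)b^{j-i}$ for $1\le i\le j$, so that $\sum_{i\le l}c_{ij}=b^{j-l}$ for $l\le j$. Define

$$\bar d_j=Q^j\Big(\sum_{i=0}^j\frac{c_{ij}}{w_i}e_i-\mathbb 1_{j<J}\,\frac\theta{w_{j+1}}e_{j+1}\Big).$$

Start from $x_0=4He_0+\epsilon_0u_0$ and set $x_{t+1}=x_t-d_t$, where

$$d_t=\bar d_{j(t)}+\epsilon_tu_t-\epsilon_{t+1}u_{t+1}-\mathbb 1_{j(t)=J}\,\eta v_t+\phi_te_*.$$

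Let $g_t$ be the proximal direction at $x_t$, and $V_t=\langle g_t,d_t\rangle$.

**Lemma 8.** *The real numbers $\phi_t$ can be chosen so that, for all distinct $t,t'<T$,*

$$\|d_t\|^2=\nu V_t,\qquad V_t>\nu\zeta^2\|g_t\|^2,\qquad|\langle g_t,d_{t'}\rangle|<\sqrt{V_tV_{t'}}.$$

*In addition, $\|x_t\|\le5H$ and $\langle x_t,e_0\rangle\ge2H$ for all $t\le T$.*

*Proof.*

*Step 1: saturation.* For $i\ge1$, the quantity $w_i\langle x_t,e_i\rangle$ is zero before epoch $i-1$. During that epoch it rises to

$$\theta Q^{i-1}L_{i-1}\ge\theta Q^{i-1}\big(M_i(\omega-1)-1\big).$$

Afterwards it decreases. By (9) and $(1-b)Q=\theta(\omega-q)$, the total decrease is

$$(1-b)Q^i\sum_{j\ge i}L_jq^{j-i}\le\theta Q^{i-1}\big(M_i(\omega-1)-N(q-1)\big).$$

Now $\theta N(q-1)\ge3W\kappa$ and $\theta\le2W\kappa$, by (6) and (7). So at least $W\kappa Q^{i-1}=w_i^2$ remains, and $e_i$ is saturated from epoch $i$ on.

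Similarly, $w_0\langle x_t,e_0\rangle$ decreases by at most $\sum_jL_jq^j\le2T$. Hence $2H\le\langle x_t,e_0\rangle\le4H$. Since $w_0\le H$, both $e'$ and $e''$ are saturated whenever $|\langle x_t,e_*\rangle|\le H$. In that case, with $j=j(t)$,

$$g_t=\sum_{i\le j}w_ie_i+\mathbb 1_{j<J}\,\chi_tw_{j+1}e_{j+1}+\epsilon_tu_t+\eta\sum_{t'<t,\ j(t')=J}v_{t'}\tag{10}$$

for some $\chi_t\in[0,1]$. Consequently $V_t$ does not depend on $\phi_t$, and

$$Q^{j+1}+\mathbb 1_{j=J}\,\theta Q^J\le V_t\le(1+\beta)Q^j.\tag{11}$$

*Step 2: choice of $\phi_t$.* We have $1-Qb^2=b^2\kappa(2s-1+s^2\kappa)>0$. Put

$$\Gamma=\frac{Q(1-b)^2}{\kappa(1-Qb^2)}=\frac{s^2+s^2\kappa}{2s-1+s^2\kappa}.$$

Since $s^2\ge2s-1>0$, we have $1\le\Gamma\le s^2/(2s-1)=s/\zeta$. Using $s+\theta\le1$,

$$\|\bar d_j\|^2\le\frac{Q^j}W\Big((Qb^2)^j+\Gamma\big(1-(Qb^2)^j\big)+\frac\theta\zeta\Big)\le\frac{Q^j}{W\zeta}=\nu(1-\xi^2)Q^j.$$

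Moreover, $\epsilon_t^2+\epsilon_{t+1}^2\le2\beta Q^{j+1}\le\nu\xi^2Q^{j+1}$ and $\eta^2\le\nu\theta Q^J$. By (11), the part of $d_t$ orthogonal to $e_*$ has squared norm at most $\nu V_t$.

Choose $|\phi_t|$ so that $\|d_t\|^2=\nu V_t$, with $\phi_t\langle x_t,e_*\rangle\ge0$. Then $\phi_t^2\le2Q^J\le H^2$ by (8), so $|\langle x_{t+1},e_*\rangle|\le H$. By induction, (10) and (11) hold for all $t<T$.

*Step 3: edge.* By (10), $\|g_t\|^2\le Q^{j+1}\big(W(1+\xi/4)+\beta\big)$. The second claim follows from (11) and

$$\nu\zeta^2\big(W(1+\xi/4)+\beta\big)\le\frac{1+\xi/4}{1+\xi}+\frac{\zeta\xi^2}2\le1-\frac{3\xi}8+\frac\xi8<1.$$

*Step 4: cross terms.* Let $i=j(t)$ and $j=j(t')$. If $j>i$, then $0\le\langle g_t,\bar d_j\rangle\le Q^jb^{j-i-1}$, where $b\le Q^{-1/2}$. If $j\le i$, then $0\le\langle g_t,\bar d_j\rangle\le Q^j$. In both cases,

$$0\le\langle g_t,\bar d_j\rangle\le Q^{(i+j+1)/2}.$$

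The rest of $\langle g_t,d_{t'}\rangle$ consists of $-\epsilon_t^2$ if $t'=t-1$, and $-\eta^2$ if $t'<t$ lies in epoch $J$. It vanishes unless $j\in\{i-1,i\}$, and it lies in $[-Q^i,0]$ because $\beta+\theta\le1$. Therefore

$$|\langle g_t,d_{t'}\rangle|\le Q^{(i+j+1)/2}<Q^{(i+j+2)/2}\le\sqrt{V_tV_{t'}}.$$

*Step 5: radius.* For $j<J$, we have $L_j\le M_{j+1}(\omega^2-1)+1\le3\zeta M_j$, hence $Q^jL_j\le3\zeta T$. By Step 1,

$$\sum_{i\ge1}\langle x_t,e_i\rangle^2\le\frac{\theta^2}{W\kappa}\sum_{j<J}Q^jL_j^2\le3\theta H^2.$$

The direction $e_0$ contributes at most $16H^2$ to $\|x_t\|^2$. The direction $e_*$, the markers and the deposits each contribute at most $H^2$, by Step 2 and (8). The total is below $25H^2$. ∎

### B.2 Realization as a boosting problem

We now prove Theorem 2.

**The sample.** Choose $\sigma\in[R/(11H),R/(10H)]$ such that $W/G_0^2$ is rational, where $G_0=\lambda G/\sigma$. Since $H^2\ge T\tau$ and $\tau\ge R^2/(\lambda G)^2$, we have $G_0^2\ge100T$. To a coordinate $c$ of slope $w_c$, assign the proportion $\pi_c=w_c^2/G_0^2$.

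- For the reservoirs, these proportions are rational, and the squared slopes sum to $WQ^J\le T$.
- For the markers, choose squared slopes in $[\epsilon_t^2,2\epsilon_t^2]$ giving rational proportions. By (9) with $z=Q$, they sum to at most $2\beta(4T+Q^J)\le5T$.
- For the deposits, take $\pi_c=1/(4N)$. This is allowed, since $G_0^2/(4N)\ge Q^J\ge\eta^2$.

Thus $\sum_c\pi_c<1/2$. Choose $n$ such that every $n\pi_c$ is an even integer, and disjoint blocks $B_c\subset\{1,\dots,n\}$ of these sizes. At least two indices are left unused. Let $\iota$ be the linear isometry sending basis vector $c$ to the vector equal to $|B_c|^{-1/2}$ on one half of $B_c$, to $-|B_c|^{-1/2}$ on the other half, and to zero elsewhere.

Set $Y=\sigma\iota(x_0)$. Then $D(z)=Gn^{-1/2}\|Y-z\|_1$ satisfies (L). Most labels vanish, so $f_0=0$ is the unique best constant. The pseudo-residuals are the residuals truncated at $\pm\lambda G/\sqrt n$ and divided by $\lambda$. Hence, if $Y-f(X_1^n)=\sigma\iota(x_t)$, then

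$$r=\frac\sigma\lambda\,\iota(g_t),\qquad C(f)=\sigma G\sum_c\sqrt{\pi_c}\,|x_{t,c}|=\frac{\sigma^2}\lambda\sum_cw_c|x_{t,c}|.\tag{12}$$

**The weak learners.** Let $m_t=\sqrt{V_t/\nu}$. By Lemma 8, there is $\zeta'\in(\zeta,1)$ with $m_t>\zeta'\|g_t\|$ for all $t<T$. For a unit vector $z\in\mathbb R^n$, pick a unit vector $z^\perp$ orthogonal to $z$ and supported on the unused indices. The unit vector $\psi_z=\zeta'z+\sqrt{1-\zeta'^2}\,z^\perp$ satisfies

$$\langle\psi_z,z\rangle>\zeta,\qquad|\langle\psi_z,\iota(g_t)\rangle|\le\zeta'\|g_t\|<m_t.$$

By compactness, there is a finite family of vectors $\psi_z$ such that every unit vector has inner product above $\zeta$ with one of them.

Take this family and $\iota(d_0),\dots,\iota(d_{T-1})$ as the columns of a design matrix, with rows $X_1,\dots,X_n$. Let $\mathcal F$ consist of the constants and the multiples of a single covariate. Then (A) and (S) hold, and some $f^\star\in\operatorname{span}\mathcal F$ interpolates $Y$.

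**The run.** By Lemma 8, the projection of $\iota(g_t)$ on the line of $\iota(d_t)$ equals $\iota(d_t)/\nu$ and has norm $m_t$. Its projection on any other column is strictly shorter, and it is orthogonal to the constants. The least squares fit is therefore unique. By (12) and induction, $Y-f_t(X_1^n)=\sigma\iota(x_t)$ for all $t\le T$. Since $10\sigma H\le R$, Assumption (B) holds.

**The loss.** Keeping only $e'$ and $e''$ in (12),

$$C(f_t)\ge\frac{2\sigma^2w_0H}\lambda\ge\frac{2R^2W}{121\lambda T}\ge\frac{R^2}{121\lambda\tau}.$$

Keeping only the deposits,

$$C(f_T)\ge\frac{\sigma G}2\sqrt N\,\eta=\frac{\sigma G}4\sqrt{\xi WQ^J}\ge\frac{\sqrt\xi\,GR}{88\,\tau}\,Q^{J/2}.\tag{13}$$

It remains to bound $Q^{J/2}$. Since $s\ge1/2$ and $\log(1+\kappa)\ge\kappa/(1+\kappa/2)$,

$$\log\frac\omega Q=\int_s^{s/\theta}\frac{\kappa\,du}{1+u\kappa}\le\Big(\frac s\theta-s\Big)\log Q.$$

Let $\mu=\nu\xi^4$ and $a=\mu/(2+\mu)$. Then $\log\omega/\log Q\le1/2+1/\mu=1/(2a)$. By (7) and the maximality of $J$,

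$$Q^{J/2}\ge\omega^{aJ}\ge\Big(\frac T{2N}\Big)^a\ge\Big(\frac{\mu^2\tau}{20}\Big)^a\ge20^{-1/3}\mu^\mu\tau^a\ge\frac{\tau^a}4,$$

where we used $a\le\min\{1/3,\mu/2\}$ and $\mu^\mu\ge e^{-1/e}$. Inserting this in (13) proves Theorem 2. ∎

### B.3 Arbitrary fit

We finally prove the lower bound of Theorem 4. For $h\ge0$, let

$$I(h)=(1-\zeta)\int_1^\infty v^{\zeta-2}\big(v+(v-1)h\big)^{-2\zeta}\,dv.$$

This function is convex and strictly decreasing, with $I(0)=(1-\zeta)/(1+\zeta)$. With $c=1/(I(0)-I(1))\ge1$, it follows that for every integer $k\ge1$,

$$I(0)-I(c/k)\ge\min\Big\{\frac1k,\frac1c\Big\}\ge\frac1{k+c-1}.\tag{14}$$

Let $A_k=(k+c)^{\zeta-1}$. Define $w_i^2=A_{i-1}-A_i$ for $1\le i\le T$, and $w_{T+1}^2=A_T$. In $\mathbb R^{T+1}$, with canonical basis $(e_i)$, give slope $w_i$ to each coordinate $i\ge2$. The first slope is fixed later. For $1\le k\le T$, set

$$\bar g_k=\sum_{i>k}w_ie_i,\qquad\varepsilon_k=(1+\zeta)\sum_{i=k}^T(k/i)^\zeta w_ie_i,\qquad P(\bar g_k)=\bar g_k-\varepsilon_k.$$

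The vectors $\bar g_k$ are distinct, and we let $P$ be the identity elsewhere.

**Assumption (E).** We have $\|\bar g_k\|^2=A_k$ and $w_k^2\le A_k/(k+c-1)$. The substitution $u+c=(k+c)v$ gives

$$\sum_{i=k+1}^T(k/i)^{2\zeta}w_i^2\le(1-\zeta)\int_k^\infty(k/u)^{2\zeta}(u+c)^{\zeta-2}\,du=A_kI(c/k).$$

By (14), $\|\varepsilon_k\|^2\le(1+\zeta)^2I(0)A_k=(1-\zeta^2)\|\bar g_k\|^2$.

**The run.** Start from $x_0=(T+1)w_{T+1}e_{T+1}$. We show by downward induction that $g_{T-k}=\bar g_k$ for $k\ge1$. If this holds for all larger indices, the coordinates $i\le k$ of $x_{T-k}$ vanish and its last coordinate is $(k+1)w_{T+1}$. For $k<i\le T$, coordinate $i$ equals

$$w_i\Big(\sum_{l=k+1}^i(1+\zeta)(l/i)^\zeta-(i-k-1)\Big).$$

The numbers $(1+\zeta)(l/i)^\zeta$, $1\le l\le i$, are increasing and have mean at least $1$. So this coordinate lies in $[w_i,2iw_i]$, which completes the induction.

The same formulas hold for $k=0$, so the first coordinate of $x_T$ is at least $w_1$. Since $w_i^2\le i^{\zeta-2}$ for $i\le T$, we also have $\|x_t\|^2\le8T^{1+\zeta}$ for all $t\le T$.

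**Scaling.** Let $\sigma=R/(3T^{(1+\zeta)/2})$. Multiply the iterates by $\sigma$, and multiply the slopes and the vectors $\bar g_k,\varepsilon_k$ by $\sigma/\lambda\le G/3$. This gives a run with step $\lambda$ inside the ball of radius $R$, with minimizer $x^\star=0$.

The first coordinate vanishes until time $T$, so its slope does not affect the run. We set it to $G/2$. Since $A_1\le1$, the function $F$ is $G$-Lipschitz continuous, and

$$F(x_T)-F(x^\star)\ge\frac G2\,\sigma w_1=\frac{w_1}6\cdot\frac{GR}{T^{(1+\zeta)/2}},$$

where $w_1>0$ depends only on $\zeta$. ∎
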